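# Federated Sparse Learning with Small Clients: How Many Rounds Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated hard thresholding methods learn a sparse model from short messages and converge linearly. Their analysis assumes that every client's loss is restricted strongly convex. For least squares, this forces every client to hold more samples than the sparsity level $\tau$. Edge devices often hold far fewer, and it is natural to ask how fast any method can then converge.

We answer this question for sparse linear regression in dimension $d$, with $N$ clients that each send $b$ bits per round. With short messages, a hard thresholding method multiplies the squared error by $d/(Nb)$ per round. Over a range of rounds that grows with $\tau$, no protocol does better, up to a factor polynomial in $\tau$ per round. This holds even for noiseless IID Gaussian data, unlimited local computation and a free downlink. When clients hold at most $\tau/4$ samples and are sufficiently numerous, we also show that noiseless recovery to accuracy $\epsilon$ takes
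$$\min\Big\{\tau,\ \log(1/\epsilon),\ \sqrt{(d/b)\log(1/\epsilon)}\Big\}$$
rounds, up to a factor $\log(Nd)$. With $2\tau$ IID samples per client, one round suffices.

## I. Introduction

In federated learning, $N$ clients train a common model by exchanging messages with a server [2]. For sparse linear regression the task is
$$\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\frac1{2B}\|Y^{(i)}-Z^{(i)}x\|^2,\qquad\text{subject to }\|x\|_0\le\tau,\tag{1}$$
where client $i$ holds the $B$ samples $(Z^{(i)},Y^{(i)})$. The two costs are the number of communication rounds and the length of the messages.

Iterative hard thresholding (IHT) is a standard solver for (1), on one machine [3], [4] and on networks [5]. Tong, Liang, Zhu and Bi [1] introduced its federated versions Fed-HT and FedIter-HT, the second of which sends only sparse vectors. They bound the squared error after $T$ rounds by a geometric term $\theta^T$ plus a statistical bias. Later federated methods use matching pursuit [6] or control variates [7].

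The analysis in [1] requires each $f_i$ to be restricted strongly convex, which implies $B\ge2\tau$. Debiased averaging [8] and surrogate losses [9], [10] likewise need $B\gtrsim\tau\log d$. Under such conditions a single client can solve the noiseless problem alone. Collaboration matters most in the opposite case $B<\tau$, which we call the case of *small clients*. The E2006 experiment in [1] is of this kind, with about 34 samples per device and $\tau=200$. For small clients, is geometric convergence a feature of gradient methods, or a limit on all methods?

Existing lower bounds do not settle this. The bounds in [11]–[13] concern the number of bits and are proved on noisy instances. The separations in [14] distinguish interactive from noninteractive protocols. Arjevani and Shamir [15] bound the number of rounds for worst-case functions and algorithms obeying a span condition. They leave multi-round bounds without such a condition as an open problem.

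**Main contributions.**

(a) We prove multi-round lower bounds for arbitrary protocols on noiseless IID Gaussian data with known identity covariance. Theorem 5.1 shows that short messages cannot reduce the squared error by a factor better than $\tau^{-O(1)}d/(Nb)$ per round. Theorem 5.2 covers all message lengths and up to $c\tau/\log(Nd)$ rounds. These are the main results. To our knowledge, no earlier bound shows that a growing number of rounds is necessary in this model.

(b) We give two algorithms that need no local curvature and allow non-IID covariates. FedSign-HT attains the factor $d/(Nb)$ up to a polynomial in $\tau$. FedRefine attains error $2^{-\Omega(T^2b/d)}$, and in a second mode it finishes in $2\tau+1$ rounds. Both are built from standard tools.

(c) Together these results determine the round complexity up to a logarithm (Corollary 5.2.1). When $\tau=d^{o(1)}$ and the accuracy is polynomial in $d$, they give the exact number of rounds (Corollary 5.1.1). We do not determine the polynomial in $\tau$ in the optimal contraction factor.

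## II. Preliminaries

| Symbol | Meaning |
|---|---|
| $N,\ B$ | number of clients, samples per client |
| $T,\ b$ | number of rounds, bits per client per round |
| $\Gamma$ | $\tau\log(Nd)$ |
| $\mathcal H_\tau$ | keeps the $\tau$ largest entries in magnitude |
| $\Vert u\Vert_{(s)}$ | Euclidean norm of the $s$ largest entries of $u$ |
| $\gamma$ | standard Gaussian measure, in any dimension |
| $c,\ C$ | positive constants that may change between lines |

**Assumption 1.** The rows of $Z^{(i)}$ are independent $\mathcal N(0,\Sigma_i)$, where $\Sigma_i\preceq\beta I$ and $\frac1N\sum_i\Sigma_i=I$. The responses are $Y^{(i)}=Z^{(i)}x^*+\sigma\xi^{(i)}$, with independent standard Gaussian noise and known $\sigma\ge0$. Clients are independent, $\|x^*\|_0\le\tau$ and $\|x^*\|\le1$.

**Assumption 2.** $N\ge2$, $\ \max\{B,\log(Nd)\}\le\tau\le d/160$, and $b\ge C\log(Nd)$.

**Remark 1.** Individual covariances may be singular. Constants in the upper bounds depend on $\beta$. The lower bounds use $\Sigma_i=I$ and have absolute constants.

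Both assumptions are in force throughout. In each round of a *protocol*, all clients simultaneously send $b$ bits. A message may be any measurable function of the sender's data, all messages of earlier rounds, and public or private randomness. The output $\hat x$ is any function of the messages and the public randomness. Fed-HT and FedIter-HT, with finite precision and any number of local steps, are protocols in this sense. Let $T^*(\epsilon)$ be the least number of rounds in which some protocol achieves $\|\hat x-x^*\|\le\epsilon$ with probability $0.9$ on every instance.

**Lemma 2.1.** For every $u$, $\ \|\mathcal H_\tau(u)-x^*\|\le2\|u-x^*\|_{(2\tau)}$.

**Lemma 2.2.** Let $\hat\Sigma=\nabla^2f$ and $NB\ge C\Gamma$. With probability at least $0.99$:

1. $\|(\hat\Sigma-I)u\|_{(2\tau)}\le C\sqrt{\Gamma/(NB)}\,\|u\|$ for all $2\tau$-sparse $u$;
2. $\|\nabla f(x^*)\|_{(2\tau)}\le C\sigma\sqrt{\Gamma/(NB)}$ and $\sum_i\|\xi^{(i)}\|^2\le2NB$;
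3. every $Z^{(i)}$ has operator norm at most $C\sqrt d$ and entries bounded by $S=C\sqrt{\log(Nd)}$.

## III. The FedSign-HT Algorithm

Our first algorithm is Fed-HT with one local step and a compressed uplink. Each gradient is encoded by signs of Gaussian projections, as in one-bit compressed sensing [16]. The server broadcasts only sparse iterates. Put
$$\theta=\frac{C\,\Gamma}{NB}\Big(1+\frac db\Big),\qquad m=\lfloor b/2\rfloor .$$

**Algorithm 1 (FedSign-HT).** Initialize $x_0=0$ and $r_0=1$. For $t=0,\dots,T-1$:

1. Set $G^2=d(r_t^2+\sigma^2)/B$. Draw fresh public vectors $a_{i,1},\dots,a_{i,m}\sim\mathcal N(0,I_d)$ for each client.
2. Client $i$ computes $g_i=\nabla f_i(x_t)$ and the least integer $j_i\ge0$ with $G_i:=2^{j_i}G\ge\|g_i\|$.
3. It sends $j_i$ and the $m$ signs $\varsigma_{i,l}=\operatorname{sign}\big(\langle a_{i,l},g_i\rangle+\sqrt{G_i^2-\|g_i\|^2}\,a'_{i,l}\big)$, where the $a'_{i,l}$ are fresh $\mathcal N(0,1)$ variables.
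4. The server forms $\hat g_i=\sqrt{\pi/2}\,\frac{G_i}m\sum_l\varsigma_{i,l}a_{i,l}$ and sets
$$x_{t+1}=\mathcal H_\tau\Big(x_t-\frac1N\sum_i\hat g_i\Big),\qquad r_{t+1}^2=\theta(r_t^2+\sigma^2).$$

**Theorem 3.1.** If $\theta\le1/2$ and $T\le d$, then with probability at least $0.9$,
$$\|x_T-x^*\|^2\le\theta^T+2\theta\sigma^2 .$$

The bound has the same form as those in [1], but it applies even with one sample per client.

## IV. The FedRefine Algorithm

Without noise, the geometric rate can eventually be beaten in two ways. The server can accumulate digits of the design matrix and use iterative refinement [17]. Alternatively, it can collect accurate columns on a growing candidate support, as pursuit methods do [18]. Both modes disclose data, and both let the server solve sparse least squares exactly. We use them to measure what communication alone permits.

Let $(z_i,y_i)$ be the first sample of client $i$. Let $\Phi$ have rows $z_i/\sqrt N$, and let $y$ have entries $y_i/\sqrt N$. A tilde marks a rounded copy.

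**Algorithm 2 (FedRefine).**

*Row mode.* Put $p=\lfloor b\lfloor T/2\rfloor/d\rfloor$, $\ \kappa=S\sqrt{2\tau}\,2^{-p}$ and $x_0=0$.

1. During the first $\lfloor T/2\rfloor$ rounds, client $i$ sends each entry of $z_i$ with $p$ bits on the range $[-S,S]$.
2. In each remaining round $t=0,1,\dots$, it sends $y_i-\langle z_i,x_t\rangle$ with $p$ bits on the range $\pm S\sqrt{2\tau}(16\kappa)^t$. Let $\tilde w$ be the vector of these numbers divided by $\sqrt N$. The server takes a $\tau$-sparse minimizer $x_{t+1}$ of $\|\tilde\Phi(x-x_t)-\tilde w\|$.

*Support mode.* Data are rounded to within $\epsilon/(16\sqrt\tau)$. Clients first send $y_i$, and the server sets $I=\emptyset$. Then repeat:

1. The server minimizes $\|\tilde\Phi x-\tilde y\|$ over $\tau$-sparse $x$ supported in $I$ with $\|x\|\le1$. If the minimum $\omega$ is at most $\epsilon/4$, it outputs the minimizer.
2. Otherwise, one round of Algorithm 1 is run from the minimizer with radius $r=3\omega$. The support of the result is added to $I$, and clients send the new entries of $z_i$.

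**Theorem 4.1.** Let $\sigma=0$ and $N\ge C\Gamma$. Each statement below holds with probability at least $0.9$.

(a) If $2\le T\le d$ and $Tb\ge Cd\log(Nd)$, the row mode has error at most $2^{-cT^2b/d}$.

(b) If $\theta\le1/200$, $\epsilon\le1/2$ and $b\ge C\tau\log(Nd/\epsilon)$, the support mode reaches error $\epsilon$ within $2\tau+1$ rounds.

The bandwidth in (b) is that of one $\tau$-sparse vector written to accuracy $\epsilon$.

## V. Lower Bounds for All Protocols

The first theorem concerns short messages.

**Theorem 5.1.** Let $\Sigma_i=I$, $\sigma\ge0$ and $T\ge1$. Suppose that $(T+1)(B+\log(Nd))\le c\tau$ and $Tb\log(Nd)\le d$. For every $T$-round protocol there is an admissible $x^*$ such that, with probability at least $3/4$,
$$\|\hat x-x^*\|^2>\Big(\tau^{-C}\min\Big\{1,\frac d{Nb}\Big\}\Big)^T .$$

**Corollary 5.1.1.** Fix $\nu,a>0$ with $a/\nu$ not an integer. Let $d\to\infty$ with
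$$\tau=d^{o(1)},\quad B+\log d=o(\tau),\quad b\le d^{0.99},\quad Nb=d^{1+\nu+o(1)},\quad \sigma^2\le\epsilon^2=d^{-a}.$$
Then $T^*(\epsilon)=\lceil a/\nu\rceil$ for all large $d$, and FedSign-HT attains it.

In this regime, no amount of local training or coding saves even one round over hard thresholding. The second theorem allows more rounds and any message length.

**Theorem 5.2.** Let $\Sigma_i=I$, $\sigma\ge0$ and $T\ge1$. Suppose that $B\le\tau/4$ and $(T+1)\log(Nd)\le c\tau$. For every $T$-round protocol there is an admissible $x^*$ such that, with probability at least $3/4$,
$$\|\hat x-x^*\|^2>\big(\tau^{C}N\big)^{-T}\,(Nd)^{-CT^2b/d}.$$

**Corollary 5.2.1.** Let $\sigma=0$, $B\le\tau/4$, $\epsilon\le1/2$, $N\ge C\Gamma$, $\theta\le1/200$ and $b\ge C\tau\log(Nd/\epsilon)$. Put
$$T^\circ=1+\min\Big\{\tau,\ \log(1/\epsilon),\ \sqrt{(d/b)\log(1/\epsilon)}\Big\}.$$
Then
$$cT^\circ/\log(Nd)\le T^*(\epsilon)\le CT^\circ\log(Nd).$$

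The sample size of a client is decisive here. If $B\ge2\tau$ and $\Sigma_i=I$, any $2\tau$ columns of $Z^{(1)}$ are almost surely independent. Client 1 then determines $x^*$ and sends it in one round with the same bandwidth.

*Proof Sketch.* The signal has $T+1$ levels of geometrically decreasing size, and we show that each round exposes only one of them. A level consists of a large *mask* and a smaller *hidden part*.

The mask has more unknown coefficients than a client has samples. It prevents the client from finding out which columns the hidden part uses. The server may learn both parts during the round. To see the next level, however, it must subtract their contribution from the responses, and this requires the hidden columns to high precision. The clients cannot describe all columns that precisely. We prove that the hidden part's contribution has a smooth density given any message, so that it conceals the deeper levels as noise would.

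The full proof is in Appendices D–H. Geometric levels appear in sparse recovery lower bounds [19], and the round-by-round structure follows pointer chasing [20]. We use a version of the dense-source decomposition of [21]. Our smoothing estimate is a Gaussian analogue of classical projection theorems [22], combined with Glaeser's inequality [23].

## VI. Conclusion

For clients with fewer samples than the sparsity level, many rounds are necessary even without noise, heterogeneity or ill-conditioning. With short messages, hard thresholding has the best possible contraction factor in its dependence on $N$, $b$ and $d$. Longer messages permit a superlinear rate, and $O(\tau)$ rounds suffice once a message can hold the answer. It remains open to find the exact dependence of the contraction factor on $\tau$ and $B$, and to describe the transition between $B=\tau/4$ and $B=2\tau$.

## References

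[1] Q. Tong, G. Liang, T. Zhu, J. Bi, "Federated nonconvex sparse learning," arXiv:2101.00052, 2021.

[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] T. Blumensath, M. Davies, "Iterative hard thresholding for compressed sensing," Appl. Comput. Harmon. Anal., 2009.

[4] P. Jain, A. Tewari, P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," NeurIPS, 2014.

[5] S. Patterson, Y. Eldar, I. Keidar, "Distributed compressed sensing for static and time-varying networks," IEEE Trans. Signal Process., 2014.

[6] H. Jeong, D. Needell, J. Qin, "Federated gradient matching pursuit," arXiv:2302.10755.

[7] G. Meinhardt, K. Yi, L. Condat, P. Richtárik, "Sparse-ProxSkip: Accelerated sparse-to-sparse training in federated learning," arXiv:2405.20623.

[8] J. Lee, Q. Liu, Y. Sun, J. Taylor, "Communication-efficient sparse regression," JMLR, 2017.

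[9] J. Wang, M. Kolar, N. Srebro, T. Zhang, "Efficient distributed learning with sparsity," ICML, 2017.

[10] M. Jordan, J. Lee, Y. Yang, "Communication-efficient distributed statistical inference," JASA, 2019.

[11] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," STOC, 2016.

[12] J. Steinhardt, J. Duchi, "Minimax rates for memory-bounded sparse linear regression," COLT, 2015.

[13] J. Acharya, C. De Sa, D. Foster, K. Sridharan, "Distributed learning with sublinear communication," ICML, 2019.

[14] J. Acharya, C. Canonne, Z. Sun, H. Tyagi, "The role of interactivity in structured estimation," COLT, 2022.

[15] Y. Arjevani, O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

[16] Y. Plan, R. Vershynin, "Robust 1-bit compressed sensing and sparse logistic regression," IEEE Trans. Inf. Theory, 2013.

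[17] J. Wilkinson, *Rounding Errors in Algebraic Processes*, 1963.

[18] S. Foucart, "Hard thresholding pursuit," SIAM J. Numer. Anal., 2011.

[19] K. Do Ba, P. Indyk, E. Price, D. Woodruff, "Lower bounds for sparse recovery," SODA, 2010.

[20] N. Nisan, A. Wigderson, "Rounds in communication complexity revisited," SIAM J. Comput., 1993.

[21] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman, "Rectangles are nonnegative juntas," SIAM J. Comput., 2016.

[22] Y. Peres, W. Schlag, "Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions," Duke Math. J., 2000.

[23] G. Glaeser, "Racine carrée d'une fonction différentiable," Ann. Inst. Fourier, 1963.

[24] K. Davidson, S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, 2001.

## Appendix

We use the following bound from [24]. For a standard Gaussian $B\times n$ matrix with $B\le n$, each of the events $\sigma_{\min}<\sqrt n-\sqrt B-s$ and $\sigma_{\max}>\sqrt n+\sqrt B+s$ has probability at most $e^{-s^2/2}$.

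### A. Proofs of Lemmas 2.1 and 2.2

Let $I$ be the union of the supports of $\mathcal H_\tau(u)$ and $x^*$. The vector $\mathcal H_\tau(u)$ is a best $\tau$-sparse approximation of $u_I$, so $\|\mathcal H_\tau(u)-u_I\|\le\|x^*-u_I\|$. The triangle inequality gives Lemma 2.1.

For fixed unit vectors $u,u'$, both $\langle u',(\hat\Sigma-I)u\rangle$ and $\langle u',\nabla f(x^*)\rangle$ are averages of $NB$ independent centered subexponential variables. Their scales are $C$ and $C\sigma$, respectively. Apply Bernstein's inequality on $1/4$-nets of the $2\tau$-sparse spheres, which have at most $(9d)^{2\tau}$ points in total. This gives item 1 and the first half of item 2. The remaining claims follow from Gaussian tails, the singular value bound and a union bound. ∎

### B. Proof of Theorem 3.1

Work on the event of Lemma 2.2. Suppose that $x_t$ is $\tau$-sparse and $\|x_t-x^*\|\le r_t$. Then
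$$\sum_i\|g_i\|^2\le\frac{Cd}{B^2}\sum_i\|Z^{(i)}x_t-Y^{(i)}\|^2\le CNG^2 .$$
Hence $\sum_iG_i^2\le CNG^2$, and each $j_i$ fits in $b/2$ bits.

The argument of each sign is $\mathcal N(0,G_i^2)$ and has covariance $g_i$ with $a_{i,l}$. Thus $\mathbb E\hat g_i=g_i$. For a unit vector $u$, the variables $\varsigma_{i,l}\langle u,a_{i,l}\rangle$ are independent and sub-Gaussian with constant parameter. A net argument gives, except with probability $e^{-10\Gamma}$,
$$\Big\|\frac1N\sum_i(\hat g_i-g_i)\Big\|_{(2\tau)}^2\le\frac{C\Gamma\sum_iG_i^2}{N^2m}\le\frac{C\Gamma d}{NBb}(r_t^2+\sigma^2).$$
Also $x_t-\nabla f(x_t)-x^*=(I-\hat\Sigma)(x_t-x^*)-\nabla f(x^*)$. Lemmas 2.1 and 2.2 now yield
$$\|x_{t+1}-x^*\|^2\le\theta(r_t^2+\sigma^2).\tag{2}$$
Induction and a union bound over the rounds finish the proof. ∎

### C. Proof of Theorem 4.1

Lemma 2.2 with $B=1$ gives $\frac12\|u\|\le\|\Phi u\|\le2\|u\|$ for all $2\tau$-sparse $u$.

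(a) The hypotheses give $cTb/d\le p\le b$ and $16\kappa\le2^{-p/2}$. For $2\tau$-sparse $u$ we have $\|(\tilde\Phi-\Phi)u\|\le\kappa\|u\|$, and hence $\|\tilde\Phi u\|\ge\|u\|/4$.

Suppose $\|x_t-x^*\|\le r=(16\kappa)^t$. Each residual lies in its prescribed range and is rounded to within $\kappa r$. The server's objective at $x^*$ is therefore at most $2\kappa r$. It follows that $\|\tilde\Phi(x_{t+1}-x^*)\|\le4\kappa r$, so $\|x_{t+1}-x^*\|\le16\kappa r$. There are at least $T/2$ such steps.

(b) For every feasible $x$, the server's objective is within $\epsilon/8$ of $\|\Phi(x-x^*)\|$. If $\omega\le\epsilon/4$, the minimizer has error at most $3\epsilon/4$.

Otherwise its error is at most $3\omega$. Comparison with the feasible point $x_I^*$ gives $\omega\le2\|x^*_{I^c}\|+\epsilon/8$, so $\|x^*_{I^c}\|\ge\omega/4$. By (2), the next round produces a vector with error at most $3\sqrt\theta\,\omega<\omega/4$. Its support must contain a new element of the support of $x^*$.

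This happens at most $\tau$ times. Each repetition takes two rounds, the second of which carries at most $\tau$ rounded numbers per client. ∎

### D. The Hard Instances

Clients can add noise themselves, so it suffices to treat $\sigma=0$. We put a prior on $x^*$, which lets us fix all of the protocol's randomness. Set
$$L=T+1,\qquad\iota=(Nd)^{-10},\qquad\vartheta=\iota2^{-Tb},\qquad b'=\log(1/\vartheta)\le11Tb,$$
$$k=\lceil20\log(Nd)\rceil,\qquad k_0=\big\lceil(\sqrt B+1+\sqrt{20\log(Nd)})^2\big\rceil,$$
$$W=\sqrt B+\sqrt{22\log(Nd)},\qquad\Lambda=2W(B+1)\sqrt{k_0}.$$
Then $k\ge26$, $\ B+2\le k_0\le2B+C\log(Nd)$, $\ W^2\le C\tau$ and $\Lambda\le C\tau^2$. For a small $\lambda$ chosen below, let
$$x^*=\sum_{\ell=1}^Ls_\ell(\Lambda u_\ell+v_\ell),\qquad s_\ell=\frac{\lambda^{\ell-1}}{4\Lambda}.$$
The mask $u_\ell$ has $k_0$ nonzero entries and the hidden part $v_\ell$ has $k$. Given their supports, these vectors are independent and uniform on the corresponding unit spheres. We use two priors for the supports. In both, the bins are disjoint sets of columns and all choices are independent.

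- **Prior I** (Theorem 5.2). All masks use the same fixed $k_0$ columns. Among the other columns, fix $k$ bins of size $R=\lfloor d/(2k)\rfloor$. Each $v_\ell$ uses one uniform column from each bin. Put $\chi=(Nd)^{CTb/d}$.
- **Prior II** (Theorem 5.1, when $b\le d/(22\tau^3)$). Each level has its own $k_0+k$ bins of size $R=\lfloor d/\tau\rfloor$. It uses one uniform column from each, $k_0$ for $u_\ell$ and $k$ for $v_\ell$. Put $\chi=b/d$.

Take
$$\lambda^2=c\tau^{-14}\min\{1,1/(N\chi)\},\qquad\delta=8\Lambda\lambda\le\tfrac12,\qquad\eta=\iota+\tau^6\delta^2\chi.\tag{3}$$
The hypotheses of the respective theorem ensure $\|x^*\|_0\le\tau$. Also $\|x^*\|\le1$.

Let $x_{\le t}$ be the sum of the first $t$ levels, and put $\sigma_t^2=(\Lambda^2+1)\sum_{\ell>t}s_\ell^2$. Append to a client's matrix $Z$ an independent Gaussian column that the client does not see, and define
$$x^{(t)}=(x_{\le t},\sigma_t)\in\mathbb R^{d+1}.$$
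Let $P_t$ be the law of the client's observed data when its response is $Zx^{(t)}$. Thus $P_t$ replaces the deeper levels by noise and depends only on the first $t$ levels. The true law is $P_L$.

For finite measures, write $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The distance $\mathsf h$ is a metric and does not increase under measurable maps. Its square is at most the sum of the two masses. It is also subadditive over sums and integrals of measures, and over products of probability measures.

### E. Two Auxiliary Lemmas

Densities and $L^2$ norms in this section are taken with respect to $\gamma$.

**Lemma A.1.** Let $D$ be a set of matrices and let $\Delta>0$. There is a decomposition $1_D=f_*+\sum_Ff_F$ into nonnegative functions, indexed by column sets with $|F|\le b'/\Delta$, such that $\mathbb Ef_*\le\vartheta$ and the following holds. For every value of $Z_F$ with $\mathbb E[f_F\mid Z_F]>0$, the density $Q=f_F/\mathbb E[f_F\mid Z_F]$ on the other columns is at most $e^{b'}$. Its marginal on any $n$ columns is at most $e^{\Delta n}$.

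*Proof.* Start with $f=1_D$ and process all column sets in order of nonincreasing size. At $F$, remove from $f$ the part
$$f_F=f\cdot1\{\mathbb E[f\mid Z_F]\ge\vartheta e^{\Delta|F|}\}.$$
From then on, $\mathbb E[f\mid Z_F]<\vartheta e^{\Delta|F|}$. Since $f\le1$, a nonzero part has $|F|\le b'/\Delta$ and $Q\le1/\vartheta$.

For nonempty $I$ disjoint from $F$, the set $F\cup I$ was processed before $F$. Hence the marginal of $Q$ on $I$ is at most $\vartheta e^{\Delta|F\cup I|}/(\vartheta e^{\Delta|F|})$. The last step, $F=\emptyset$, leaves mass below $\vartheta$. ∎

**Lemma A.2.** Let $X$ range over $B\times n$ matrices, where $n\ge13$. Let $g$ be uniform on the unit sphere of $\mathbb R^n$.

(a) Let $q(X)\ge0$ be in $L^2$, and let $\pi_g$ be the image of $q\,d\gamma$ under $X\mapsto Xg$. For every $a\in\mathbb R^B$, its translate $\pi_g+a$ satisfies
$$\mathbb E_g\mathsf h^2(\pi_g,\pi_g+a)\le C\|a\|^2\big(B+\log(1/\iota)\big)(1+\|q\|_2^2)+C\iota.$$

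(b) Let $X'$ consist of further columns, let $u$ be a fixed unit vector, and let $q(X,X')$ be a probability density in $L^2$. Let $\pi_{g,\alpha}$ be the law under $q$ of $w_{g,\alpha}=\cos\alpha\,Xg+\sin\alpha\,X'u$. For $|\alpha|\le1/2$,
$$\mathbb E_g\mathsf h^2(\pi_{g,\alpha},\pi_{g,0})\le C\alpha^2\|q-1\|_2^2.$$

*Proof.* We first derive an estimate for both parts, with $\alpha=0$ in part (a). Let $(\varphi_\nu)$ be the orthonormal Hermite basis on $\mathbb R^B$. The image measure has density
$$\rho_{g,\alpha}=\sum_\nu c_\nu(g,\alpha)\varphi_\nu,\qquad c_\nu(g,\alpha)=\langle q,\varphi_\nu(w_{g,\alpha})\rangle .$$
The Hermite orthogonality relation is
$$\langle\varphi_\nu(w_{g,\alpha}),\varphi_{\nu'}(w_{g',\alpha'})\rangle=1_{\nu=\nu'}\,z^{|\nu|},\qquad z=\cos\alpha\cos\alpha'\langle g,g'\rangle+\sin\alpha\sin\alpha'.$$
Hence the spaces $V_\nu=\operatorname{span}_{g,\alpha}\varphi_\nu(w_{g,\alpha})$ are mutually orthogonal. Let $q_\nu$ be the projection of $q$ on $V_\nu$.

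A spherical cap of angular radius $\psi\le\pi/2$ has measure at most $\frac12\sin^{n-1}\psi$. So $U=1-|\langle g,g'\rangle|$ satisfies $\Pr_{g'}(U\le s)\le(2s)^6$. If $\alpha=\alpha'\in[-1,1]$, then $|z|\le1-U/4$, and therefore $\mathbb E_{g'}|z|^m\le C(1+m)^{-6}$. For $0\le j\le3$, the chain rule gives
$$|\partial_\alpha^j\partial_{\alpha'}^jz^m|\le C(1+m)^{2j}|z|^{(m-2j)_+}.$$
Apply Schur's test to the Gram kernel of the family $g\mapsto\partial_\alpha^j\varphi_\nu(w_{g,\alpha})$. It gives
$$\mathbb E_g\big(\partial_\alpha^jc_\nu(g,\alpha)\big)^2\le C(1+|\nu|)^{2j-6}\|q_\nu\|_2^2,\qquad|\alpha|\le1.\tag{4}$$

(a) Write $\rho=\rho_{g,0}$, and let $\mathcal N\varphi_\nu=|\nu|\varphi_\nu$ be the number operator. By (4), $\mathbb E_g\|\mathcal N\rho\|_2^2\le C\|q\|_2^2$. Also $\|\rho\|_2\le\|q\|_2$. Gaussian integration by parts gives
$$\int\frac{\|\nabla\rho\|^2}{\rho+\iota}\,d\gamma=\int\log(\rho+\iota)\,\mathcal N\rho\,d\gamma\le\big(\log(1/\iota)+\|q\|_2\big)\|\mathcal N\rho\|_2.$$
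Let $p$ be the Lebesgue density of $(\rho+\iota)\gamma$. Then
$$\mathsf h^2\big(p,p(\cdot-a)\big)\le\|a\|^2\int\|\nabla\sqrt p\|^2\,dw\le\frac{\|a\|^2}2\int\Big(\frac{\|\nabla\rho\|^2}{\rho+\iota}+\|w\|^2(\rho+\iota)\Big)d\gamma .$$
The second term in the integral contributes at most $CB(1+\|q\|_2)$. Finally, $\mathsf h^2(\rho\gamma,(\rho+\iota)\gamma)\le\iota$, so the triangle inequality proves (a).

(b) Let $M(g,w)$ be the maximum of $|\partial_\alpha^j(\rho_{g,\alpha}(w)-1)|$ over $j\le2$ and $|\alpha|\le1$. Sum (4) over $\nu\ne0$ and use the embedding $H^3(-1,1)\subset C^2[-1,1]$. The Hermite series then converges in $L^2$ with values in $C^2$, and
$$\mathbb E_g\int M^2\,d\gamma\le C\|q-1\|_2^2.$$

Fix $g,w$ and write $\phi(\alpha)=\rho_{g,\alpha}(w)\ge0$. We claim that $\phi'^2\le8M^2\phi$ on $[-\frac12,\frac12]$. If $M\le1/2$, this follows from $\phi\ge1/2$. Otherwise take $s=-\phi'(\alpha)/(2M)$, which has $|s|\le1/2$. Then
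$$0\le\phi(\alpha+s)\le\phi(\alpha)+s\phi'(\alpha)+Ms^2$$
gives $\phi'^2\le4M\phi\le8M^2\phi$.

The claim implies $(\sqrt{\phi(\alpha)}-\sqrt{\phi(0)})^2\le2M^2\alpha^2$. Integrating over $w$ and $g$ proves (b). ∎

### F. The Hidden Part Conceals the Deeper Levels

Fix $1\le t<\ell\le L$ and put
$$v=v_t,\qquad\zeta=(x^{(\ell)}-x_{\le t})/s_t,\qquad\zeta'=(x^{(t)}-x_{\le t})/s_t .$$
The tails $\zeta,\zeta'$ are independent of level $t$ and have norm at most $\delta$. Under Prior II they have equal norms, and their supports avoid level $t$.

Fix the support $\mathcal M$ of $u_t$ and the columns $Z_{\mathcal M}$, each of norm at most $W$. Let $D$ be a set of values of the other observed columns, on which these also have norm at most $W$. Write $\pi_{D,x}$ for the image of $1_D\,d\gamma$ under $Z\mapsto Zx$.

**Lemma A.3.** Averaging over $v$ and the deeper levels,
$$\mathbb E\,\mathsf h^2(\pi_{D,v+\zeta},\pi_{D,v+\zeta'})\le C\eta\,\gamma(D)+2\vartheta .$$

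*Proof.* Under Prior I, first fix $\zeta$ and condition on the observed columns in its support. Take $\Delta=160b'/d$. Under Prior II, do no preliminary conditioning and take $\Delta=1/\tau$.

Apply Lemma A.1 to the remaining observed columns. The part $f_*$ contributes at most $2\vartheta$. By subadditivity, it suffices to prove the bound $C\eta$ for each fixed $F,Z_F$, with the remaining columns drawn from $Q$. Call those columns *free*.

*Most columns of $v$ are free.* Under Prior I, the bins contain at least $d/4$ columns, of which at most $|F|+\tau\le d/80$ are not free. Under Prior II,
$$|F|/R\le22\tau^3b/d\le1.\tag{5}$$
In either case, the expected number of nonfree columns of $v$ is at most $k/20$. By Chernoff's bound, at least $k/2$ are free except with probability $(e/10)^{k/2}\le\iota$. The exceptional event contributes at most $2\iota$.

*A general bound.* Fix supports for which $v$ has $n\ge k/2$ free columns. Its coefficients on them have the form $\varrho g$, where $g$ is uniform on the sphere and independent of the other coefficients. Moreover, $\mathbb E\varrho^{-2}=(k-2)/(n-2)\le3$.

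Let $q$ be the marginal of $Q$ on all free columns used by $v$ or $\zeta$. Hold the columns of the tails fixed, including the unobserved one. The two image measures then differ by the translation $a=Z(\zeta-\zeta')$. After averaging over the unobserved column, $\|a\|^2\le C\tau^2\delta^2$. Lemma A.2(a), applied with $a/\varrho$, bounds the expected squared distance by
$$C\tau^3\delta^2(1+\|q\|_2^2)+C\iota.\tag{6}$$
Under Prior I we have $\|q\|_2^2\le e^{\Delta k}\le\chi$, which finishes that case.

*The gain under Prior II.* Now $q\le e$. Let $J$ be the set of observed columns used by $v$ or $\zeta$. It meets $F$ with probability at most $|F|/R$. By (5) and (6), this event contributes at most $C\eta$.

Suppose that $J\cap F=\emptyset$, and put $\alpha=\arctan\|\zeta\|\le\delta$. After multiplication by $\cos\alpha$, both outputs have the form in Lemma A.2(b). They have the same angle $\alpha$ and the same law at angle zero. Their expected squared distance is therefore at most
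$$C\delta^2\|q-1\|_2^2\le C\delta^2\,\mathrm{KL}(q\gamma\,\|\,\gamma),$$
where the inequality uses $q\le e$.

The set $J$ contains one uniform column from each of its bins. Its $R$ simultaneous cyclic shifts are disjoint and have the same law as $J$. Relative entropy with respect to a product measure is superadditive over disjoint sets of columns. Hence
$$\mathbb E\big[1_{J\cap F=\emptyset}\,\mathrm{KL}(q\gamma\,\|\,\gamma)\big]\le\mathrm{KL}(Q\gamma\,\|\,\gamma)/R\le b'/R\le22\tau^2b/d.$$
This contribution is also at most $C\eta$. ∎

### G. The Mask Conceals the Hidden Part

Lemma A.3 concerns events that depend only on the design. The mask lets us extend it to events that also depend on the responses.

**Lemma A.4.** Fix the first $t-1$ levels and $\ell>t$. There is a measure $\mu$ on client datasets, of total mass at most $C\eta$, such that every measurable set $A$ satisfies
$$\mathbb E\big(\sqrt{P_\ell(A)}-\sqrt{P_t(A)}\big)^2\le\mu(A)+10\vartheta .$$
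The expectation is over levels $t,\dots,L$.

*Proof.* The response is $Zx_{\le t-1}+s_t(o+w)$, where $o=\Lambda Zu_t$. Here $w=Z(v+\zeta)$ under $P_\ell$ and $w=Z(v+\zeta')$ under $P_t$.

Call an outcome bad if some observed column has norm above $W$, or $\sigma_{\min}(Z_{\mathcal M})<1$, or $\|w\|>2W$. Each of these events has probability at most $\iota$. By subadditivity, bad outcomes contribute at most $\mathbb E[P_\ell(A,\text{bad})+P_t(A,\text{bad})]$. As a function of $A$, this is a measure of mass at most $6\iota$.

For the other outcomes, condition on $\mathcal M$ and $Z_{\mathcal M}$. Let $\psi$ be the Lebesgue density of $o$, and put $\psi^+(y)=\sup_{\|w\|\le2W}\psi(y-w)$. We claim that
$$\int\psi^+(y)\,dy\le5.\tag{7}$$
Apply the linear map $\Lambda^{-1}(Z_{\mathcal M}Z_{\mathcal M}^\top)^{-1/2}$. It turns $o$ into a $B$-dimensional projection of a uniform unit vector, with density
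$$\psi_0(y)\propto(1-\|y\|^2)_+^{(k_0-B-2)/2}.$$
The permitted shifts now have norm at most $2W/\Lambda=1/((B+1)\sqrt{k_0})$.

- If $\|y\|\le1/\sqrt{k_0}$, the supremum is at most $\psi_0(0)\le2\psi_0(y)$.
- Otherwise, radial monotonicity bounds it by $\psi_0(By/(B+1))$.

The integral is thus at most $2+(1+1/B)^B\le5$, proving (7).

Let $D_y$ be the set of values of the remaining observed columns, each of norm at most $W$, for which $(Z,Zx_{\le t-1}+s_ty)\in A$. This set does not depend on $v$, on the tails, or on the coefficients of $u_t$. Let $p_y,p'_y$ be the Lebesgue densities of $\pi_{D_y,v+\zeta}$ and $\pi_{D_y,v+\zeta'}$, defined pointwise by Gaussian conditioning.

The good parts of the two conditional probabilities of $A$ are the integrals of $p_{o+w}(w)$ and $p'_{o+w}(w)$ over $\|w\|\le2W$. The squared difference of their square roots is at most
$$\int_{\|w\|\le2W}\Big(\sqrt{p_{o+w}(w)}-\sqrt{p'_{o+w}(w)}\Big)^2dw .$$
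Average over $o$ and substitute $y=o+w$. The result is at most $\int\psi^+(y)\,\mathsf h^2(p_y,p'_y)\,dy$. By Lemma A.3 and (7), its expectation is at most
$$C\eta\int\psi^+(y)\,\gamma(D_y)\,dy+10\vartheta .$$
The integral is a measure in $A$ of mass at most 5. Averaging over $\mathcal M,Z_{\mathcal M}$ and adding the bad part defines $\mu$. ∎

### H. Proofs of Theorems 5.1 and 5.2

Given a transcript, let $A_i^t$ be the set of datasets on which client $i$ would send its first $t$ recorded messages, in response to the recorded history. Let $\mathbb P_\ell$ be the joint law of all levels and the transcript when the clients have independent data with law $P_\ell$. Given the levels, a $t$-round transcript has probability $\prod_iP_\ell(A_i^t)$. The true law is $\mathbb P_L$. Define
$$\mathcal R_{i,t}^\ell=\frac{P_\ell(A_i^t\mid A_i^{t-1})}{P_L(A_i^t\mid A_i^{t-1})}.$$
Let $\mathcal G_t$ be the event that, for all $s\le t$ and $s\le\ell\le L$, every $\mathcal R^\ell_{i,s}$ and the product $\prod_i\mathcal R^\ell_{i,s}$ lie in $[e^{-1/L},e^{1/L}]$. On $\mathcal G_t$,
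$$P_t(A_i^t)\le e\,P_L(A_i^t)\ \text{ for all }i,\qquad\prod_iP_L(A_i^t)\le e\prod_iP_t(A_i^t).\tag{8}$$

*One round.* Fix the levels and the first $t-1$ rounds, and suppose that $\mathcal G_{t-1}$ holds. The next message of client $i$ partitions $A_i^{t-1}$ into at most $2^b$ cells $A$. For $\ell\ge t$, put
$$H_i^\ell=\sum_A\big(\sqrt{P_\ell(A)}-\sqrt{P_L(A)}\big)^2 .$$
The inequality $\big\|a/\|a\|-a'/\|a'\|\big\|\le2\|a-a'\|/\|a\|$ shows that the two conditional laws of this message have squared Hellinger distance at most $4H_i^\ell/P_L(A_i^{t-1})$. The messages of different clients are conditionally independent.

For probability measures $P,Q$, Markov's inequality gives
$$P\big(dQ/dP\notin[e^{-1/L},e^{1/L}]\big)\le16L^2\,\mathsf h^2(P,Q).$$
Apply this to each client and to their product, and then use (8) at time $t-1$:
$$\mathbb P_L(\mathcal G_{t-1}\setminus\mathcal G_t)\le CL^2\sum_{\ell\ge t}\sum_i\mathbb E_L\Big[\frac{1_{\mathcal G_{t-1}}H_i^\ell}{P_L(A_i^{t-1})}\Big]\le CL^2\sum_{\ell\ge t}\sum_i\mathbb E_{t-1}\Big[\frac{H_i^\ell}{P_{t-1}(A_i^{t-1})}\Big].\tag{9}$$

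Under $\mathbb P_{t-1}$, levels $t,\dots,L$ are independent of the earlier levels and the transcript. We may therefore average $H_i^\ell$ over them with the cells held fixed. Compare both $P_\ell$ and $P_L$ with $P_t$ by Lemma A.4. The average is at most
$$\mu'(A_i^{t-1})+40\cdot2^b\vartheta,$$
where the measure $\mu'$ has mass at most $C\eta$ and depends only on $\ell$ and the first $t-1$ levels.

Now fix those levels and the data of all other clients. The possible values of $A_i^{t-1}$ are at most $2^{(t-1)b}$ disjoint sets, and each set $A$ occurs with probability $P_{t-1}(A)$. Every expectation on the right of (9) is consequently at most
$$C\eta+40\cdot2^{tb}\vartheta\le C\eta .$$

*All rounds.* Summing (9) over $t$ and using (3) gives
$$\mathbb P_L(\mathcal G_T^c)\le CL^4N\eta\le C(Nd)^{-6}+C\tau^{14}N\chi\lambda^2\le1/8 .$$
The last step holds when the constants $c$ are small enough, since the hypotheses imply $d\ge\tau\ge1/c$.

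Under $\mathbb P_T$, the output is independent of level $L$. Fix everything except the coefficients of $v_L$. The event $\|\hat x-x^*\|\le s_L/2$ confines them to a ball of radius $1/2$, which has spherical measure at most $2^{-k}$. By (8),
$$\mathbb P_L\big(\|\hat x-x^*\|\le s_L/2\big)\le\tfrac18+e\,2^{-k}\le\tfrac14 .$$
Since $s_L^2/4=\lambda^{2T}/(64\Lambda^2)$, Prior I proves Theorem 5.2. Prior II proves Theorem 5.1 when $b\le d/(22\tau^3)$.

For larger $b$, Theorem 5.1 follows from Theorem 5.2. Indeed, then $1/N\ge d/(22\tau^3Nb)$, and the hypothesis $Tb\log(Nd)\le d$ gives $(Nd)^{-CTb/d}\ge e^{-C}$. ∎

### I. Proofs of Corollaries 5.1.1 and 5.2.1

In Corollary 5.1.1 we have $\theta=d^{-\nu+o(1)}$. Theorem 3.1 reaches accuracy $\epsilon$ when $T\nu>a$, and Theorem 5.1 rules it out when $T\nu<a$.

For the lower bound in Corollary 5.2.1, consider a successful protocol, which must have $T\ge1$. Either $(T+1)\log(Nd)>c\tau$, or Theorem 5.2 gives
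$$\log(1/\epsilon)\le C\log(Nd)\,(T+T^2b/d).$$
In both cases $T\ge cT^\circ/\log(Nd)$.

For the upper bound, use Theorem 4.1(b) when $\tau$ is the smallest of the three terms, and Theorem 3.1 when $\log(1/\epsilon)$ is. In the remaining case $d/b\le\log(1/\epsilon)$, so $T^\circ b/d\ge1$. Theorem 4.1(a) then applies with $T=\lceil CT^\circ\log(Nd)\rceil$. If this number exceeds $d$, Theorem 4.1(b) needs fewer rounds. ∎
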